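# A Short Proof of the Limit Theory of Semi-Nonparametric Indirect Inference under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blasques (2011a) states that the sieve indirect inference estimator of a Banach-space parameter is $\sqrt T$-consistent and asymptotically Gaussian. This paper derives both conclusions from one inequality, obtained by completing a square, without differentiating the sample criterion. The original smoothness, invertibility and convergence hypotheses must first be corrected. As printed they force the parameter space to be a point, and with the responsible assumption deleted the statements are false. For the rate we add continuity of the inverse binding function at the truth, stochastic equicontinuity, and an optimization error $O_p(1/T)$. Given also an error $o_p(1/T)$ and a joint central limit theorem for the auxiliary statistics, the stated Gaussian limit holds if and only if the rescaled sieves approximate its support. Examples show that none of these additions can be deleted.

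## 1 Introduction

Indirect inference estimates a model by matching statistics of observed data with the same statistics of simulated data; see Gourieroux et al. (1993) and Smith (1993). When the parameter is infinite dimensional, it is natural to carry out the matching over sieves; see Grenander (1981) and the survey of Chen (2007). Blasques (2011a) calls the result the *semi-nonparametric indirect inference* (SNPII) estimator. Below, a dagger marks the numbered items of that paper.

Its main claim is that the estimator is $\sqrt T$-consistent in norm (Theorem 7†) and asymptotically Gaussian (Theorem 8†). The argument follows the Z-estimation method of Van der Vaart (1995). It passes through first-order conditions on each sieve, second derivatives of the criterion, and uniform bounds on their inverses. The proof of Theorem 7† appeals to assumptions that are never stated, and that of Theorem 8† is left to be completed. We have not had access to the text of the later thesis of the same title, Blasques (2011b). Forneron (2023) treats a related simulation-based sieve estimator under primitive conditions, obtaining slower rates and normality of functionals.

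A more economical method comes from minimum distance estimation, which goes back to Wolfowitz (1957). Millar (1984) develops it for open subsets of a Hilbert space. Pakes and Pollard (1989), in finite dimensions, first prove the rate and then compare the estimator with the minimizer of a linearized criterion. For constrained parameters, Chernoff (1954), Geyer (1994) and Andrews (1999) describe the limit as a projection onto an approximating cone.

We borrow the linearization and the form of the remainder from Pakes and Pollard, and the projection viewpoint from the constrained literature. The simplification is to compare the estimator $\hat\theta_T$ directly with the sieve point nearest to the linearized minimizer $\vartheta_T$. Under Assumptions 1–7 below, with optimization error $\eta_T=O_p(1/T)$, this gives, in an equivalent norm,

$$\|\hat\theta_T-\vartheta_T\|^2\le \operatorname{dist}(\vartheta_T,\Theta_T)^2+\eta_T+o_p(1/T).$$

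Both the rate and the limit law are read off this inequality. There is no preliminary rate argument for $\hat\theta_T$, and no first-order condition, approximating cone or argmin theorem.

The statement being proved needs a word of explanation. Assumption 20† makes every auxiliary space a compact normed vector space, hence $\{0\}$. Since the binding function is injective, the parameter space is then a point. So Theorems 7† and 8† hold as printed, but have no content. We delete Assumption 20†. The resulting statements are false, and we prove their full conclusions after the following additions.

| Addition | Status in Blasques (2011a) | Failure without it |
|---|---|---|
| Inverse binding function continuous at the truth | Used, but incorrectly deduced | Example 1 |
| Stochastic equicontinuity | A version is introduced within the proof of Theorem 7† | Example 2 |
| $\eta_T=O_p(1/T)$, and $o_p(1/T)$ for normality | That proof uses $O_p(T^{-1/2})$ | Example 3 |
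| For normality, sufficiently fine sieves | Absent | Example 4 |
| For normality, joint convergence of the statistics | Only marginal convergence is stated | Example 5 |

As for notation, $\Theta^*$ is the dual of $\Theta$, $\operatorname{lin}$ denotes linear span, and $\nabla$ denotes a Fréchet derivative. For positive, possibly random $r_T$, we write $X_T=o_p(r_T)$ when $X_T/r_T=o_p(1)$, and similarly for $O_p$. A result marked [a.s.] also holds, with the same proof, when all stochastic limits and orders in its hypotheses and conclusion are read almost surely.

## 2 Preliminary Considerations

**Assumption 1.** *(i) $\Theta$ is a separable metric space containing the true parameter $\theta_0$. (ii) The sieves $\Theta_T\subseteq\Theta$ are non-empty and compact, and $\operatorname{dist}(\theta_0,\Theta_T)\to0$. (iii) $\mathcal B=\times_{L\in\mathcal L}\mathcal B_L$, with $\mathcal L\subseteq\{1,2,\dots\}$, is a product of separable Banach spaces with the product topology.*

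Let $\pi_T$ be a point of $\Theta_T$ nearest to $\theta_0$.

Convergence, boundedness and stochastic orders in $\mathcal B$ are all coordinatewise. A basic neighborhood of zero restricts only finitely many coordinates. By homogeneity, every continuous seminorm $|\cdot|$ on $\mathcal B$ therefore satisfies

$$|b|\le C\sum_{L\in F}\|b_L\| \tag{1}$$

for some constant $C$ and some finite $F\subseteq\mathcal L$.

## 3 The SNPII Estimator

Let $\hat\beta_T\in\mathcal B$ collect the auxiliary statistics of the observed sample. Let $\tilde\beta_{T,S}(\theta)$ be their average over $S$ samples simulated at $\theta$, with $S$ fixed. Let $\beta^*:\Theta\to\mathcal B$ be the binding function. Put

$$\Delta_T(\theta)=\hat\beta_T-\tilde\beta_{T,S}(\theta),\qquad \Delta_\infty(\theta)=\beta^*(\theta_0)-\beta^*(\theta),\qquad \nu_T=\Delta_T-\Delta_\infty. \tag{2}$$

The sample and limit criteria are $Q_T=\mu\circ\Delta_T$ and $Q_\infty=\mu\circ\Delta_\infty$. As in Assumption 22† and the original proofs, the divergence $\mu$ acts on the difference of the statistics.

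**Assumption 2.** *The statistics are measurable, and $\tilde\beta_{T,S}$ and $\beta^*$ are continuous in $\theta$. The map $\mu:\mathcal B\to[0,\infty)$ is continuous and $\mu(0)=0$.*

Assumptions 1 and 2 follow from Assumptions 1†–6† and 10†(ii).

An *SNPII estimator* with optimization error $\eta_T\ge0$ is a random element $\hat\theta_T$ of $\Theta_T$ such that

$$Q_T(\hat\theta_T)\le\min_{\theta\in\Theta_T}Q_T(\theta)+\eta_T. \tag{3}$$

It is *exact* if $\eta_T=0$. We write $\theta_T^0$ for a minimizer of $Q_\infty$ over $\Theta_T$.

A real function that is measurable in $\omega$ and continuous on a non-empty compact metric space has a measurable minimizer (Aliprantis and Border 2006, Theorem 18.19). Hence exact estimators exist, and a point of $\Theta_T$ nearest to a random element of $\Theta$ can be chosen measurably.

## 4 Consistency

**Assumption 3.** *(i) If $\mu(b_n)\to0$, then $b_n\to0$. (ii) If $\beta^*(\theta_n)\to\beta^*(\theta_0)$, then $\theta_n\to\theta_0$.*

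Part (i) is Assumption 11†. Part (ii) is our first addition. The original proof uses the stronger property that $\beta^*$ is a homeomorphism onto its range. It deduces this from openness of the coordinate maps, which is not enough.

**Assumption 4.** *For each $L$, $\sup_{\theta\in\Theta_T}\|\nu_T^L(\theta)\|=o_p(1)$.*

This follows from Assumption 9† and requires no uniformity in $L$.

**Theorem 1.** (Consistency) *Let Assumptions 1–4 hold and $\eta_T=o_p(1)$. Then $\hat\theta_T\xrightarrow{p}\theta_0$ [a.s.]. Also, $\theta_T^0\to\theta_0$.*

This is Theorem 3† with identification corrected. It also covers the divergences $\mu_T$ of Theorem 5†, which converge uniformly to $\mu$. Indeed, an estimator based on $\mu_T$ satisfies (3) with error $\eta_T+2\sup|\mu_T-\mu|$. In Theorems 4† and 6† the parameter space is complete and totally bounded, hence compact. Those two theorems follow from Theorem 1 and Proposition 1 without any addition.

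## 5 Convergence Rate

Smoothness is needed only at the truth.

**Assumption 5.** *$\Theta$ is a separable Banach space, and:*

*(i) Each $\beta_L^*$ is Fréchet differentiable at $\theta_0$. We write $A=(\nabla\beta_L^*(\theta_0))_{L\in\mathcal L}:\Theta\to\mathcal B$.*

*(ii) There is a continuous, symmetric, positive semidefinite bilinear form $\langle\cdot,\cdot\rangle$ on $\mathcal B$, with seminorm $|b|=\langle b,b\rangle^{1/2}$, such that $t^{-2}\mu(tb)\to|b|^2$ as $t\downarrow0$, uniformly on bounded sets.*

*(iii) The operator $H:\Theta\to\Theta^*$ given by $Hh=2\langle Ah,A\,\cdot\,\rangle$ satisfies $\|Hh\|\ge c\|h\|$ for some $c>0$.*

Parts (i) and (ii) follow from Assumption 22†. As usual, we take continuity of derivatives in the sense of uniform convergence on bounded sets, so that the Hadamard and Fréchet versions of that assumption agree. Since $\mu$ is minimized at zero, $\nabla\mu(0)=0$, and Taylor's formula gives (ii) with $\langle\cdot,\cdot\rangle=\frac12\nabla^2\mu(0)$.

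The chain rule then gives $H=\nabla^2Q_\infty(\theta_0)$. Assumption 23†(ii)–(iii) makes $H$ a composition of isomorphisms, which yields (iii). Here we read the undefined space $\mathcal B_\Delta$ of that assumption as the range of the derivative. We also read Hessians as maps into the dual, since an invertible map into $\mathbb R$, as printed, allows only dimension one.

Lemma 1 shows that $H$ is an isomorphism and that $h\mapsto|Ah|$ is an equivalent norm on $\Theta$. Rates and weak limits do not depend on the choice among equivalent norms. From now on we therefore set

$$\|h\|=|Ah|,\qquad Pb=H^{-1}\big(2\langle b,A\,\cdot\,\rangle\big). \tag{4}$$

Thus $Pb$ is the least squares solution of $Ah=b$. The *linearized estimator* is

$$\vartheta_T=\theta_0+PZ_T,\qquad\text{where } Z_T=\nu_T(\theta_T^0). \tag{5}$$

**Assumption 6.** *$\operatorname{dist}(\theta_0,\Theta_T)=O(T^{-1/2})$ and $\Delta_T(\theta_T^0)=O_p(T^{-1/2})$.*

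This follows from Assumptions 21† and 24†. The next condition is our second addition.

**Assumption 7.** *For every random sequence $\theta_T\in\Theta_T$ with $\theta_T\xrightarrow{p}\theta_0$,*

$$\nu_T(\theta_T)-\nu_T(\theta_T^0)=o_p\big(T^{-1/2}+\|\theta_T-\theta_T^0\|\big).$$

For the same purpose, the proof of Theorem 7† introduces a condition near $\theta_0$ which, read in operator norm on $\operatorname{lin}\Theta_T$, is

$$\big\|\nabla\tilde\beta^L_{T,S}(\theta)-\nabla\tilde\beta^L_{T,S}(\theta')\big\|\le\zeta_T\,\xi(\|\theta-\theta'\|),\qquad \zeta_T=O_p(1),\quad \lim_{x\to0}\xi(x)=0. \tag{6}$$

Call the sieves *locally linear* if, for some $\rho>0$ and all large $T$, $\Theta_T$ contains every point of $\operatorname{lin}\Theta_T$ within distance $\rho$ of $\theta_0$. Balls of diverging radius in finite-dimensional subspaces are an example. Proposition 2 derives Assumption 7 from (6) for locally linear sieves. It does so for arbitrary sieves when the derivatives converge as in Assumption 26†(iii), again read in operator norm.

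**Theorem 2.** (Convergence Rate) *Let Assumptions 1–7 hold and $\eta_T=O_p(1/T)$. Then*

$$\|\hat\theta_T-\vartheta_T\|^2\le\operatorname{dist}(\vartheta_T,\Theta_T)^2+\eta_T+o_p(1/T), \tag{7}$$

*and $\sqrt T\,\|\hat\theta_T-\theta_0\|=O_p(1)$ [a.s.].*

Theorem 2 and Proposition 2 give the following statement in the original terms.

**Corollary 1.** *Let the hypotheses of Theorem 7† other than Assumption 20† hold, read as above. Suppose also that Assumption 3(ii) and (6) hold and that the sieves are locally linear. Then every exact SNPII estimator satisfies $\sqrt T\,\|\hat\theta_T-\theta_0\|=O_p(1)$ [a.s.].*

## 6 Asymptotic Normality

**Assumption 8.** *$\sqrt T Z_T\xrightarrow{d}G$, a centered Gaussian element of $\mathcal B$.*

Note that

$$Z_T=\big[\hat\beta_T-\beta^*(\theta_0)\big]-\big[\tilde\beta_{T,S}(\theta_T^0)-\beta^*(\theta_T^0)\big].$$

Weak convergence in a countable product of separable metric spaces is equivalent to weak convergence of every finite set of coordinates (Van der Vaart and Wellner 1996, Theorem 1.4.8). So Assumption 8 holds when the convergences in Assumption 26†(i)–(ii) are joint, with jointly Gaussian limits.

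Define the Gaussian element $\mathbb G_0=-2\langle G,A\,\cdot\,\rangle$ of $\Theta^*$. This is the limiting score of Theorem 8†. Indeed, under Assumptions 22† and 26†(iii), the chain rule gives

$$\big[\nabla Q_T(\theta_T^0)-\nabla Q_\infty(\theta_T^0)\big]h=-2\langle Z_T,Ah\rangle+o_p(T^{-1/2})$$

in each fixed sieve direction $h$. Our proofs do not use this identification.

**Theorem 3.** (Asymptotic Normality) *Let Assumptions 1–8 hold and $\eta_T=o_p(1/T)$. Then $PG$ is a centered Gaussian element of $\Theta$, and*

$$\sqrt T(\hat\theta_T-\theta_0)\xrightarrow{d}PG=-H^{-1}\mathbb G_0\quad\text{in }\Theta \tag{8}$$

*if and only if*

$$d_T(h):=\operatorname{dist}\big(h,\sqrt T(\Theta_T-\theta_0)\big)\to0\quad\text{for every $h$ in the support of }PG. \tag{9}$$

Condition (9) is therefore exactly what the conclusion of Theorem 8† requires of the sieves. By Proposition 3, for the usual sieves it follows from a negligible approximation error.

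**Corollary 2.** *Let the conditions of Corollary 1 and Assumption 8 hold, and let $\operatorname{dist}(\theta_0,\Theta_T)=o(T^{-1/2})$. Then every exact SNPII estimator satisfies (8).*

## 7 Some Examples

In Examples 1–5, $\theta_0=0$, $S=1$, the simulation is independent of the data, and $\mu$ is the squared Euclidean or $\ell^2$ norm. Unless stated otherwise, $\Theta=\mathbb R$ and $\Theta_T=[-T,T]$. Each example satisfies the hypotheses of Theorem 7† other than Assumption 20†, read as in Section 5. All but Example 2(b) also satisfy Assumption 26†, in some cases with zero variance.

**Example 1.** (Identification) Let $\Theta=\mathbb R^2$, $\Theta_T=[-T,T]^2$ and $x_t=\theta$ for all $t$. Use the three statistics $\beta^*(x_1)$, where

$$\beta^*(a,c)=\big(c,\ c+ae^{-a^2},\ c+a^2e^{-a^2}\big).$$

Each coordinate has non-vanishing gradient and is thus open. The map is injective, and so is its derivative near zero. Yet $\hat\theta_T=(T,0)$ satisfies (3) with $\eta_T=(T^2+T^4)e^{-2T^2}$ and diverges. This also refutes Theorems 3† and 5† as stated.

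**Example 2.** (Equicontinuity)

(a) Let $x_t=\theta$. Take a smooth $g$ with $g(1)=0$ and $g(x)=x$ outside $[1/2,3/2]$, and use the statistic $T^{-1/4}g(T^{1/4}x_1)$. It converges uniformly to $\beta^*(\theta)=\theta$, but $\hat\theta_T=T^{-1/4}$ is an exact estimator.

(b) Condition (6) alone does not suffice for arbitrary sieves. Let $\Theta=\mathcal B=\ell^2$, with unit vectors $e_t$, and let $x_t=\theta^{(t)}$ be the $t$-th coordinate of $\theta$. Use the single statistic $(x_1,\dots,x_{T-1},0,\dots)$ and the sieves

$$\Theta_T=\big\{\theta\in\operatorname{lin}\{e_1,\dots,e_T\}:\ \|\theta\|\le T,\ |\theta^{(T)}|\le T^{-1/4}\big\}.$$

The statistic is linear in $\theta$, and on $\Theta_T$ it is within $T^{-1/4}$ of $\beta^*(\theta)=\theta$. Yet $\hat\theta_T=T^{-1/4}e_T$ is an exact estimator.

**Example 3.** (Optimization error) With $x_t=\theta$ and statistic $x_1$, we have $Q_T(\theta)=\theta^2$. So $\hat\theta_T=(-1)^T\sqrt{\eta_T}$ satisfies (3) whenever $\eta_T\le1$. The error $\eta_T=T^{-1/2}$ gives only the rate $T^{-1/4}$. The error $\eta_T=1/T$ leaves $\sqrt T\hat\theta_T$ without a limit.

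**Example 4.** (Sieves) Let $x_t=\theta+u_t$, with independent standard normal $u_t$, and use the sample mean. Take $\Theta_T=2^{-k}\mathbb Z\cap[-T,T]$, where $k=\lfloor\log_4T\rfloor$. These sieves are nested, have dense union and contain $\theta_0$. But $\sqrt T\hat\theta_T$ never lies in $(0,1)$, so it cannot converge to $PG\sim N(0,2)$.

**Example 5.** (Joint convergence) Let $x_t=(\theta+u_t,\ \theta+\sigma u_t)$, with $u_t$ as above and an independent fair sign $\sigma$ drawn once per path. Use the two sample means, each of which is exactly normal. With probability tending to one, the exact estimator equals

$$\tfrac12(1+\sigma)\bar u_T-\tfrac12(1+\sigma')\bar u_T',$$

where primes refer to the simulation. The limit law of $\sqrt T\hat\theta_T$ has an atom of mass $1/4$ and is not Gaussian.

**Example 6.** (The corrected hypotheses can hold in infinite dimensions) Let $\Theta=\mathcal B=\ell^2$ and $\mu(b)=\|b\|^2$. Observe $\theta+u_t$, where the $u_t$ are independent, identically distributed, centered Gaussian elements of $\ell^2$. If real-valued data are wanted, record them through a Borel injection into $\mathbb R$. Use the sample mean, with independent simulation shocks that are common to all $\theta$.

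Let $\Theta_T$ be the closed ball of radius $T$ in $\operatorname{lin}\{e_1,\dots,e_{k_T}\}$. Then $\nu_T$ does not depend on $\theta$. Assumptions 1–8 and (9) hold whenever $k_T\uparrow\infty$ fast enough that $\operatorname{dist}(\theta_0,\Theta_T)=o(T^{-1/2})$.

## 8 Final Remarks

Apart from the additions listed in the introduction, Theorems 1–3 assume less than the original statements. They do not use Assumptions 8†, 10†(i), 20†, 22†(i), 23†(i), 25† or 26†(iii), or second derivatives of the binding function. Dependence and heterogeneity in the data, and the size of the sieves, are limited only through the assumptions on the auxiliary statistics.

One limitation is inherited from the original invertibility condition. By (1) and Lemma 1, finitely many coordinates of $A$ already form an injective map. If every $\mathcal B_L$ is finite dimensional, then so is $\Theta$. For an infinite-dimensional parameter, Theorems 2 and 3 thus need an infinite-dimensional auxiliary factor, as in Example 6. They do not cover ill-posed problems.

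## A Lemmas and Propositions

The theorems use only the two lemmas. The propositions connect our assumptions with the original primitive conditions.

**Lemma 1.** (Completing the Square) *Under Assumption 5, $h\mapsto|Ah|$ is an equivalent Hilbert norm on $\Theta$, $H$ is an isomorphism, and $P$ is continuous and linear. Moreover, for all $b\in\mathcal B$ and $h\in\Theta$,*

$$|b-Ah|^2=|b-APb|^2+|A(h-Pb)|^2. \tag{10}$$

*Proof.* In the original norm, continuity gives $|Ah|\le C\|h\|$. The Cauchy–Schwarz inequality then gives $c\|h\|\le\|Hh\|\le2C|Ah|$. So the norms are equivalent, and $H$ is an isomorphism by the Riesz representation theorem.

By the definition of $P$, $\langle b-APb,Ak\rangle=0$ for every $k\in\Theta$, and (10) is Pythagoras' identity. Taking $h=0$ gives $|APb|\le|b|$, so $P$ is continuous. ∎

**Lemma 2.** (Quadratic Approximation) *Let Assumption 5(ii) hold and $0<r_T=o_p(1)$. If $U_T=O_p(r_T)$ and $V_T=U_T+o_p(r_T)$ in $\mathcal B$, then $\mu(V_T)=|U_T|^2+o_p(r_T^2)$ [a.s.].*

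*Proof.* Given $\epsilon>0$, choose $M_L$ with $\mathbb P(\|V_T^L\|>M_Lr_T)\le2^{-L}\epsilon$ for all $T$. With probability at least $1-\epsilon$, $V_T/r_T$ lies in the bounded set $\{b:\|b_L\|\le M_L\text{ for all }L\}$. In the almost sure version, the sequence $V_T/r_T$ is itself bounded on almost every path.

Assumption 5(ii) with $t=r_T$ now gives $\mu(V_T)=|V_T|^2+o_p(r_T^2)$. By (1), $|U_T|=O_p(r_T)$ and $|V_T-U_T|=o_p(r_T)$, so $|V_T|^2=|U_T|^2+o_p(r_T^2)$. ∎

**Proposition 1.** (Compact Parameter Space) *Let Assumptions 1 and 2 hold, with $\Theta$ compact, $\beta^*$ injective, and nested sieves with dense union. Suppose that $\nu_T(\theta)=o_p(1)$ for each $\theta$. Suppose also that, for each $L$ and large $T$,*

$$\|\tilde\beta^L_{T,S}(\theta)-\tilde\beta^L_{T,S}(\theta')\|\le\zeta_T\,\xi(\operatorname{dist}(\theta,\theta'))\quad\text{on }\Theta_T,$$

*with $\zeta_T$ and $\xi$ as in (6). Then Assumptions 3(ii) and 4 hold [a.s.].*

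*Proof.* A continuous injection from a compact space into a Hausdorff space has a continuous inverse. This gives Assumption 3(ii).

For Assumption 4 we use the usual net argument; see Andrews (1992). Choose a finite $\delta$-net $N$ of $\Theta$ inside $\bigcup_T\Theta_T$. For large $T$ it lies in $\Theta_T$, and

$$\sup_{\Theta_T}\|\nu_T^L\|\le\max_N\|\nu_T^L\|+\zeta_T\sup_{0<x\le\delta}\xi(x)+m_L(\delta),$$

where $m_L$ is the modulus of continuity of $\beta_L^*$. Let $T\to\infty$ and then $\delta\to0$. ∎

**Proposition 2.** (Equicontinuity) *Let Assumptions 1–4 hold, with $\Theta$ a Banach space. For each $L$, suppose that on a fixed ball around $\theta_0$ the map $\beta_L^*$ is continuously Fréchet differentiable and, for large $T$, the restriction of $\tilde\beta^L_{T,S}$ to $\operatorname{lin}\Theta_T$ is almost surely differentiable and satisfies (6). Then Assumption 7 holds [a.s.] if either*

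*(a) for each $L$, $\nabla\tilde\beta^L_{T,S}(\theta_T^0)-\nabla\beta_L^*(\theta_0)=o_p(1)$ in operator norm on $\operatorname{lin}\Theta_T$, or*

*(b) the sieves are locally linear.*

*Proof.* Let $f_T$ be the restriction of $\nu_T^L$ to $\operatorname{lin}\Theta_T$. By Theorem 1, $\theta_T^0\to\theta_0$. By (6), continuity of $\nabla\beta_L^*$ and the mean value inequality, there is a deterministic $w$, with $w(\delta)\to0$ as $\delta\to0$, such that for each small $\delta$ and all large $T$,

$$\|f_T(\theta_T^0+v)-f_T(\theta_T^0)-\nabla f_T(\theta_T^0)v\|\le(1+\zeta_T)\,w(\delta)\,\|v\| \tag{11}$$

whenever $v\in\operatorname{lin}\Theta_T$ and $\|v\|\le\delta$. Since $\delta$ is arbitrary, it suffices to show that $\|\nabla f_T(\theta_T^0)\|=o_p(1)$.

Under (a), this follows from continuity of $\nabla\beta_L^*$. Under (b), take $\|v\|=\delta<\rho/2$. For large $T$ we have $\theta_T^0+v\in\Theta_T$, and (11) gives

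$$\|\nabla f_T(\theta_T^0)\|\le2\delta^{-1}\sup_{\Theta_T}\|f_T\|+(1+\zeta_T)\,w(\delta).$$

Let $T\to\infty$, using Assumption 4, and then let $\delta\to0$. ∎

**Proposition 3.** (Fine Sieves) *Let $\Theta$ be a Banach space. Suppose that the sieves are nested and locally linear, that their union is dense, and that $\operatorname{dist}(\theta_0,\Theta_T)=o(T^{-1/2})$. Then $d_T(h)\to0$ for every $h\in\Theta$.*

*Proof.* If $h\in\bigcup_T\Theta_T$, then $\pi_T+h/\sqrt T\in\Theta_T$ for large $T$. Hence $d_T(h)\le\sqrt T\|\pi_T-\theta_0\|\to0$. Such $h$ are dense, and every $d_T$ is 1-Lipschitz. ∎

## B Proofs

### B.1 Proof of Theorem 1

Since $\pi_T\to\theta_0$, continuity of $\beta^*$ and Assumption 4 give $\Delta_T(\pi_T)=o_p(1)$. By (3) and continuity of $\mu$,

$$0\le\mu(\Delta_T(\hat\theta_T))\le\mu(\Delta_T(\pi_T))+\eta_T=o_p(1).$$

Assumption 3(i) gives $\Delta_T(\hat\theta_T)=o_p(1)$. Assumption 4 then gives $\Delta_\infty(\hat\theta_T)=o_p(1)$, and Assumption 3(ii) gives $\hat\theta_T\xrightarrow{p}\theta_0$. The same argument with $\nu_T=0$ and $\eta_T=0$ shows that $\theta_T^0\to\theta_0$. ∎

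### B.2 Proof of Theorem 2

For a sequence $\theta_T\xrightarrow{p}\theta_0$, put $r_T=T^{-1/2}+\|\theta_T-\theta_0\|$. By Assumption 5(i),

$$\Delta_\infty(\theta_T)=-A(\theta_T-\theta_0)+o_p(r_T). \tag{12}$$

*The size of $Z_T$.* For deterministic $\theta_T\to\theta_0$, (12) and Lemma 2 give

$$Q_\infty(\theta_T)=(1+o(1))\|\theta_T-\theta_0\|^2+o(1/T).$$

Apply this to both sides of $Q_\infty(\theta_T^0)\le Q_\infty(\pi_T)$. By Assumption 6, we obtain $\theta_T^0-\theta_0=O(T^{-1/2})$. Then (12) and Assumption 6 give $Z_T=\Delta_T(\theta_T^0)-\Delta_\infty(\theta_T^0)=O_p(T^{-1/2})$. Consequently,

$$\vartheta_T-\theta_0=O_p(T^{-1/2}),\qquad D_T:=\operatorname{dist}(\vartheta_T,\Theta_T)\le\|\vartheta_T-\pi_T\|=O_p(T^{-1/2}). \tag{13}$$

*The expansion.* Let $\theta_T\in\Theta_T$ be any random sequence with $\theta_T\xrightarrow{p}\theta_0$. Since $\|\theta_T-\theta_T^0\|=O(r_T)$, Assumption 7 and (12) give

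$$\Delta_T(\theta_T)=Z_T-A(\theta_T-\theta_0)+o_p(r_T).$$

By Lemma 2 and (10),

$$Q_T(\theta_T)=c_T+\|\theta_T-\vartheta_T\|^2+o_p(r_T^2),$$

where $c_T=|Z_T-APZ_T|^2$ does not depend on the sequence $\theta_T$. By (13), $r_T^2\le2\|\theta_T-\vartheta_T\|^2+O_p(1/T)$. Hence

$$Q_T(\theta_T)=c_T+(1+o_p(1))\|\theta_T-\vartheta_T\|^2+o_p(1/T). \tag{14}$$

*The comparison.* Let $\bar\theta_T$ be a measurable point of $\Theta_T$ nearest to $\vartheta_T$. Expansion (14) applies to $\bar\theta_T$ by (13), and to $\hat\theta_T$ by Theorem 1. Substitute both expansions into $Q_T(\hat\theta_T)\le Q_T(\bar\theta_T)+\eta_T$, cancel $c_T$, and use $D_T^2=O_p(1/T)$. This gives

$$(1+o_p(1))\|\hat\theta_T-\vartheta_T\|^2\le D_T^2+\eta_T+o_p(1/T).$$

The right side is $O_p(1/T)$, so dividing by $1+o_p(1)$ proves (7). The rate follows from (7) and (13). ∎

### B.3 Proof of Theorem 3

Since $P$ is continuous and linear, $PG$ is centered Gaussian and $W_T:=\sqrt T\,PZ_T\xrightarrow{d}PG$. By (4), $PG=-H^{-1}\mathbb G_0$. Multiplying (7) by $T$ gives

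$$\big\|\sqrt T(\hat\theta_T-\theta_0)-W_T\big\|^2\le d_T(W_T)^2+o_p(1). \tag{15}$$

Suppose that (9) holds, and fix $\epsilon>0$. By separability, some finite union $U$ of open $\epsilon$-balls, centered in the support of $PG$, satisfies $\mathbb P(PG\in U)>1-\epsilon$. The portmanteau theorem gives $\mathbb P(W_T\in U)>1-\epsilon$ for large $T$. Since $d_T$ is 1-Lipschitz and tends to zero at each center, $d_T<2\epsilon$ on $U$ for large $T$. Thus $d_T(W_T)=o_p(1)$, and (8) follows from (15) and Slutsky's lemma.

Conversely, suppose that (8) holds. Let $U$ be the open $\epsilon$-ball around a point $h$ in the support of $PG$. By the portmanteau theorem,

$$\liminf_{T\to\infty}\mathbb P\big(\sqrt T(\hat\theta_T-\theta_0)\in U\big)\ge\mathbb P(PG\in U)>0.$$

So $\sqrt T(\Theta_T-\theta_0)$ meets $U$ for all large $T$, which means that $d_T(h)<\epsilon$. This proves (9). ∎
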